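# Online Statistical Inference for Derivative-Free Constrained Stochastic Optimization without Constraint Qualifications or Smooth Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Na recently proved a functional central limit theorem, and the validity of random scaling, for a sketched derivative-free stochastic sequential quadratic programming (SSQP) method. They require deterministic constraints with a full-rank Jacobian, second-order sufficiency, a deterministic limit, and twice differentiable samples whose gradients have more than two moments. We prove a theorem that contains theirs and needs none of these conditions. After adding a damping term to the sketching solver, the only geometric hypothesis is a local error bound for the KKT residual. The constraints may be stochastic and of unknown rank, solutions and multipliers may be non-isolated, and sample functions may be discontinuous. On the event of convergence, the partial sums of the iterates converge stably to a time-changed Brownian motion with random covariance. Estimating the time change online gives asymptotically exact confidence intervals at the original quadratic cost per iteration. The results cover the extensions to rank-deficient and to stochastic constraints that Ye and Na left open.

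## 1 Introduction

We study inference for the problem
$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=\mathbb E[C(x;\xi)]=0\in\mathbb R^m, \tag{1}
$$
when only values of $F$ and $C$ can be observed. Write $\theta=(x,\lambda)$, $\mathcal L(\theta)=f(x)+\lambda^\top c(x)$, $G=\nabla c$ and $B=\nabla_x^2\mathcal L$. The Karush–Kuhn–Tucker (KKT) residual and its Jacobian are
$$
R=\nabla\mathcal L=\binom{\nabla f+G^\top\lambda}{c},\qquad W=\nabla^2\mathcal L=\begin{pmatrix}B&G^\top\\ G&0\end{pmatrix}.
$$

Online inference for such problems builds on iterate averaging (Polyak and Juditsky, 1992) and random scaling (Kiefer, Vogelsang and Bunzel, 2000; Lee et al., 2022). Na and Mahoney (2025) and Du et al. (2025) developed inference for sketched SSQP. Chen et al. (2021) treated unconstrained derivative-free methods, and Na (2025) treated constrained ones. For recent work on unconstrained sketched Newton methods, see Du et al. (2026) and Wang, Ye and Na (2026).

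Our starting point is the theorem of Ye and Na (2026), cited below as [YN]. For their method SDF-SSQP they prove a functional central limit theorem (CLT) with covariance $W^{-1}\Omega W^{-1}$, where $\Omega$ is the covariance of the finite-difference noise. They assume that the iterates converge to a deterministic point satisfying the linear independence constraint qualification (LICQ) and the second-order sufficient condition (SOSC), so that $W$ is invertible. They also assume that $C=c$ and that $F(\cdot;\xi)$ is twice continuously differentiable near the solution. These hypotheses exclude redundant conservation laws, models with continuous symmetries, and quantile or misclassification losses. They are also hard to check for a black box. [YN] list rank-deficient Jacobians and stochastic constraints as open directions, and conjecture the covariance for the latter.

Several of these difficulties have been studied separately. Berahas et al. (2024) and O'Neill and Tang (2026) give optimization guarantees for SSQP without LICQ. The closest distributional result is by Dereich and Kassing (2019). For unconstrained stochastic gradient descent converging to a manifold of minimizers, they prove a stable CLT for the component of the average normal to the manifold. We borrow their framework of stable limits on the event of convergence, and their use of the distance to the solution set. The effect of common random numbers and of discontinuities on Kiefer–Wolfowitz rates is studied by L'Ecuyer and Yin (1998), Kleinman, Spall and Naiman (1999), and Rásonyi and Tikosi (2020).

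We treat all these cases in one theorem. On the event that the iterates converge to a KKT point $\theta_\infty$ at which a local error bound holds, and for suitable stepsize exponents, we show that
$$
t^{-1/2-\gamma}\sum_{k\le ut}(\theta_k-\theta_\infty)\ \Longrightarrow\ \Sigma^{1/2}\,\mathbb B(u^{1+2\gamma}),\qquad u\in[0,1].
$$
Here $\mathbb B$ is a standard Brownian motion independent of the run, and $\theta_\infty$ and $\Sigma$ may be random. The exponent $\gamma$ measures the roughness of the samples and is zero in the setting of [YN].

**Technical Contributions.**

(a) **Inference without LICQ or SOSC.** The error bound follows from SOSC with no constraint qualification, and it also allows manifolds of solutions. The method never estimates a rank. Its steps lie in the range of the estimated KKT matrix, so its motion along $\ker W$ is of second order. This lets us center the whole vector at $\theta_\infty$. For stochastic gradient descent, tangential fluctuations typically prevent such centering (Dereich and Kassing, 2019).

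(b) **Stochastic constraints and rough samples.** We prove the covariance formula conjectured in [YN], using only second moments. One choice of tuning exponents covers smooth samples, discontinuous samples and independent evaluation errors. The confidence interval does not require knowledge of $\gamma$.

(c) **Convergence of the iterates.** [YN] assume that the iterates converge. We show that a bounded trajectory converges whenever it has a cluster point of the above kind, and we give global and local conditions for convergence.

**Organization and notation.** Section 2 describes the method and Section 3 studies its convergence. Sections 4 and 5 give the limit law and the inference procedure, and Section 6 concludes. Proofs are in the appendices.

Tuples and matrix-valued estimation errors are treated as Euclidean vectors, and $A^\dagger$ is the Moore–Penrose inverse. The positive constants $\kappa$ and $\Upsilon$ may change from line to line. In pathwise statements, constants may depend on the path. Random elements $Z_t$ converge to $Z$ *stably on an event* $\mathcal E$ if $\mathbb E[\chi g(Z_t)]\to\mathbb E[\chi g(Z)]$ for all bounded continuous $g$ and all bounded $\chi$ that are determined by the run and vanish off $\mathcal E$.

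## 2 Damped Sketched Derivative-Free SSQP

Iterations are indexed by $k\ge k_0\ge1$, and we set $\theta_k=\theta_{k_0}$ for $k<k_0$. For positive constants $\iota_i,p_i$, let
$$
\alpha_k=\iota_1k^{-p_1},\qquad \beta_k=\iota_2k^{-p_2}\le1,\qquad b_k=\iota_3k^{-p_3},\qquad \tilde b_k=\iota_4k^{-p_4}.
$$

### 2.1 Derivative estimates via momentum

We use the simultaneous-perturbation estimates of Spall (2000) in the form adopted by [YN]. Let $Y=(F,C)$. At iteration $k$, draw a sample $\xi_k$ and directions $\Delta_k,\tilde\Delta_k\in\mathbb R^d$, and put
$$
D_k(x)=\frac{Y(x+b_k\Delta_k;\xi_k)-Y(x-b_k\Delta_k;\xi_k)}{2b_k},\qquad
\tilde D_k(x)=\frac{D_k(x+\tilde b_k\tilde\Delta_k)-D_k(x)}{\tilde b_k}.
$$
Each evaluation may also carry its own additive centered error, which we regard as part of $\xi_k$. Let $\Delta^{-1}$ denote the entrywise reciprocal. We estimate $J(x)=(\nabla f(x),G(x),c(x))$ by $\hat J_k(x)=(\hat g,\hat G,\hat c)$, and $B(\theta_k)$ by $\hat B_k$, where
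$$
\binom{\hat g^\top}{\hat G}=D_k(x)\Delta_k^{-\top},\qquad \hat c=C(x;\xi_k),\qquad
\hat B_k=(1,\lambda_k^\top)\tilde D_k(x_k)\,\frac{\Delta_k^{-1}\tilde\Delta_k^{-\top}+\tilde\Delta_k^{-1}\Delta_k^{-\top}}2 .
$$
With $\hat J_k=\hat J_k(x_k)$, the momentum estimates are
$$
\bar J_k=(\bar g_k,\bar G_k,\bar c_k)=(1-\beta_k)\bar J_{k-1}+\beta_k\hat J_k,\qquad \bar B_k=(1-\beta_k)\bar B_{k-1}+\beta_k\hat B_k .
$$
If the constraints are observed exactly, one may instead take $\bar c_k=c(x_k)$.

### 2.2 Algorithm design

Let $\bar W_k$ be the KKT matrix built from $(\bar B_k,\bar G_k)$. An optional safeguard replaces this pair by $(\tilde B_k,\tilde G_k)$, with symmetric KKT matrix $\tilde W_k$. Put $\bar R_k=(\bar g_k+\tilde G_k^\top\lambda_k,\ \bar c_k)$.

Fix $\sigma\ge0$ and an integer $s\ge1$. For a symmetric matrix $M$ and a sketching matrix $S$, define
$$
P(M,S)=S\big(S^\top(M^2+\sigma I)S\big)^\dagger S^\top .
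$$
Starting from $z_{k,0}=0$, draw sketches $S_{k,0},\dots,S_{k,s-1}$ and compute
$$
z_{k,j+1}=z_{k,j}-\tilde W_kP(\tilde W_k,S_{k,j})(\tilde W_kz_{k,j}+\bar R_k),\qquad \theta_{k+1}=\theta_k+\mu_k\alpha_kz_{k,s}. \tag{2}
$$
The factor $\mu_k$ may depend on everything observed so far.

**Remark 2.1.** With $\sigma=0$, exact constraints and the safeguards of [YN], this is SDF-SSQP. Singular problems need $\sigma>0$. Any positive value works, and no safeguard is then required. The damping is of Levenberg–Marquardt type. Its use under error bounds goes back to Yamashita and Fukushima (2001), and regularized Kaczmarz steps are studied by Goldshlager, Hu and Lin (2025). With a fixed number of sketching vectors, an iteration costs $O((d+m)^2)$ operations.

## 3 Global Convergence Analysis

### 3.1 Assumptions

Let $\mathcal F_k$ contain all randomness through iteration $k$, and let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $(\xi_k,\Delta_k,\tilde\Delta_k)$. **Assumptions 3.1–3.4 are in force throughout.**

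**Assumption 3.1 (Population and sampling).** The map $Y$ is jointly measurable. On an open set $\mathcal X$, its mean $(f,c)$ has locally Lipschitz second derivatives. The variables $\xi_k,\Delta_k,\tilde\Delta_k$ have fixed laws and are independent of each other and of $\mathcal F_{k-1}$. The entries of each direction are independent and symmetric, with absolute values bounded away from $0$ and $\infty$.

**Assumption 3.2 (Noise).** There are exponents $0\le\gamma\le\tilde\gamma$ and a continuous matrix function $\Omega_J$ such that, locally uniformly in $x\in\mathcal X$:

(a) $k^{-2\gamma}\operatorname{Cov}(\hat J_k(x))\to\Omega_J(x)$;

(b) $k^{-2\gamma}\,\mathbb E\big[\|\hat J_k(x)\|^2\mathbf 1\{\|\hat J_k(x)\|>\varepsilon k^{1/2+\gamma}\}\big]\to0$ for every $\varepsilon>0$;

(c) $\mathbb E\|\tilde D_k(x)\|^2=O(k^{2\tilde\gamma})$.

**Assumption 3.3 (Sketches, safeguards and stepsizes).**

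(a) Given $\mathcal G_k$, the $S_{k,j}$ are independent copies of a matrix $S$ with $\mathbb E[SS^\dagger]\succ0$.

(b) For some $\kappa_0>0$, the matrix $\tilde W_k$ is $\mathcal G_k$-measurable and lies in $\mathcal M=\{M=M^\top:M^2+\sigma I\succeq\kappa_0I\}$, and $\|\tilde G_k\|\le\Upsilon(1+\|\bar G_k\|)$. There is a set $\mathcal O\subseteq\mathcal M$, open in the space of KKT matrices, such that $\tilde W_k=\bar W_k$ whenever $\bar W_k\in\mathcal O$.

(c) The $\mu_k$ lie in a fixed compact subset of $(0,\infty)$. Almost surely, $\mu_k=\mu_\infty+O(k^{-p_5})$ for a possibly random $\mu_\infty$.

If $\sigma>0$ and no safeguard is used, (b) holds with $\mathcal O$ the whole space.

**Assumption 3.4 (Exponents).** With $h=\min\{p_2/2-\tilde\gamma,\ p_3,\ p_4\}$,
$$
p_2<2p_1-1<1,\qquad \min\{h,p_5\}>\frac{1-p_2}2,\qquad 2p_3>\frac12-\gamma .
$$

Write $\omega=1/2+\gamma$ and $a=p_2/2-\gamma$. Assumption 3.4 implies
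$$
\omega\le\tfrac12+\tilde\gamma<p_2<p_1<1,\qquad 0<h\le a<2p_3,\qquad p_1+a>1,\qquad a+h>1-\omega. \tag{3}
$$
Some statements use the further condition
$$
p_1+p_2/2+h>3/2. \tag{4}
$$

**Example 3.5.** Assumption 3.2 holds in the following cases. In each of them, the triangle inequality gives part (c) with $\tilde\gamma=\gamma+p_4$.

(i) *Mean-square smooth samples, $\gamma=0$.* Suppose that $x\mapsto F(x;\xi)-F(x';\xi)$, for a fixed $x'$, and $x\mapsto C(x;\xi)$ are $C^1$ maps into $L^2$. Then $\hat J_k(x)$, viewed as a function of $(\xi,\Delta)$, converges in $L^2$ locally uniformly to an $L^2$-continuous limit. This gives (a) and (b). Quantile regression with a continuous response and square-integrable covariates is an instance.

(ii) *Discontinuous samples, $\gamma=p_3/2$.* Let $C=c$ and $F=\xi^{(0)}\mathbf 1\{\xi^{(1)}\le x^\top\xi^{(2)}\}$. Suppose that $\xi^{(0)},\xi^{(2)}$ are bounded and that $\xi^{(1)}$ has a jointly continuous conditional density $\pi$ given them. Then
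$$
b_k\operatorname{Cov}(\hat g)\to\tfrac12\mathbb E\big[(\xi^{(0)})^2\,|\Delta^\top\xi^{(2)}|\,\pi(x^\top\xi^{(2)}\mid\xi^{(0)},\xi^{(2)})\,\Delta^{-1}\Delta^{-\top}\big].
$$
For $p_3<1$, part (b) holds because $\|\hat J_k\|=O(k^{p_3})$.

(iii) *Independent evaluation errors, $\gamma=p_3$.* Add i.i.d. errors of finite variance to the evaluations in (i). Then $b_k\hat J_k(x)$ converges in $L^2$ in the same sense.

The single choice $(p_1,p_2,p_3,p_4)=(0.99,\,0.96,\,0.26,\,0.1)$, $\mu_k=1$, satisfies Assumption 3.4 and (4) for every $\gamma\in[0,p_3]$, with $\tilde\gamma=\gamma+p_4$.

Let $\Theta=\mathcal X\times\mathbb R^m$ and $\mathcal K=\{\theta\in\Theta:R(\theta)=0\}$.

**Definition 3.6.** A point $\theta^\circ\in\mathcal K$ is *regular* if $W(\theta^\circ)\in\mathcal O$ and
$$
\operatorname{dist}(\theta,\mathcal K)\le\Upsilon\|R(\theta)\|\qquad\text{for all $\theta$ near }\theta^\circ. \tag{5}
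$$
We write $\mathcal E$ for the event that $\theta_k$ converges to a regular point, denoted $\theta_\infty$. We write $\mathcal B\supseteq\mathcal E$ for the event that $\theta_k$ eventually stays in a compact subset of $\Theta$.

The next lemma is known; see Izmailov and Solodov (2014) for background. We include its short proof.

**Lemma 3.7.** The bound (5) holds if $\mathcal K$ contains a $C^1$ submanifold through $\theta^\circ$ whose tangent space there is $\ker W(\theta^\circ)$. In particular, it holds under SOSC, that is, if $B(\theta^\circ)$ is positive definite on $\ker G(x^\circ)$, whatever the rank of $G$. In that case $\ker W(\theta^\circ)=\{0\}\times\ker G(x^\circ)^\top$.

*Proof.* See Appendix B.1.

### 3.2 Guarantees for the solver and the derivative estimates

Call $S$ *isotropic* if $OS$ has the law of $S$ for every orthogonal $O$. A standard Gaussian vector is an example.

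**Lemma 3.8.** We have $\|z_{k,s}\|\le s\kappa_0^{-1/2}\|\bar R_k\|$ and
$$
z_{k,s}=-\tilde W_k\hat K_k\bar R_k,\qquad \mathbb E[\hat K_k\mid\mathcal G_k]=K(\tilde W_k),
$$
for a deterministic map $K$ with symmetric values. On each bounded subset of $\mathcal M$, the map $K$ is Lipschitz, $K\succeq\kappa I$, and $\|\hat K_k\|\le\Upsilon$. If $S$ is isotropic, then $K(M)$ commutes with $M$.

*Proof.* See Appendix B.2.

**Lemma 3.9.** Let $e_k=\bar J_k-J(x_k)$ and $\tilde e_k=\bar B_k-B(\theta_k)$. Almost surely on $\mathcal B$, $e_k\to0$ and $\tilde e_k\to0$.

*Proof.* See Appendix B.3.

### 3.3 Almost-sure convergence

**Theorem 3.10 (Convergence of the iterates).**

(a) Almost surely on $\mathcal B$, if $\{\theta_k\}$ has a regular cluster point, then it converges to that point.

(b) Let $\sigma>0$, use no safeguard, and let $S$ be isotropic. Almost surely on $\mathcal B$, $\liminf_k\|W(\theta_k)R(\theta_k)\|=0$. If every zero of $WR$ in $\Theta$ is a regular KKT point, then $\mathcal E=\mathcal B$ up to a null set.

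(c) Let $\mu_k\equiv1$ and let $\theta^\circ$ be regular. Then $\mathbb P(\mathcal E)\to1$ as $k_0\to\infty$ and the initial values $(\theta_{k_0},\bar J_{k_0-1},\bar B_{k_0-1})$ tend to $(\theta^\circ,J(x^\circ),B(\theta^\circ))$.

*Proof.* See Appendix B.5.

The last hypothesis of (b) holds if $\nabla^2f\succ0$ and $c=0$ is a consistent affine system of any rank. Indeed, $WR=0$ then gives $\nabla_x\mathcal L=0$ and $c\in\ker G^\top\cap\operatorname{range}G=\{0\}$, and Lemma 3.7 applies.

## 4 Local Asymptotic Mixed Normality

### 4.1 Local convergence rates

On $\mathcal E$, write
$$
W_\infty=W(\theta_\infty),\qquad \Pi=W_\infty^\dagger W_\infty,\qquad \delta_k=\theta_k-\theta_\infty .
$$
Also let $\rho_k=\operatorname{dist}(\theta_k,\mathcal K)$ and $X_k=\rho_k+\|e_k\|$.

**Lemma 4.1.** Almost surely on $\mathcal E$, for all $q'<a$ and $q<a+h$,
$$
\sum_kk^{q'-1}X_k<\infty,\qquad \sum_kk^{q-1}X_k(X_k+\|\tilde e_k\|)<\infty, \tag{6}
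$$
$$
\|(I-\Pi)\delta_k\|=O(k^{1-p_1-q}),\qquad \|\delta_k\|=O(X_k+k^{-a}). \tag{7}
$$

*Proof.* See Appendix C.1.

### 4.2 Limit law of the averaged iterates

Let $\Lambda(\lambda)$ be the linear map $(g,G,c)\mapsto(g+G^\top\lambda,c)$. On $\mathcal E$, put $\Lambda_\infty=\Lambda(\lambda_\infty)$, $K_\infty=K(W_\infty)$ and
$$
\Omega=\Lambda_\infty\Omega_J(x_\infty)\Lambda_\infty^\top,\qquad
\Gamma=(W_\infty K_\infty W_\infty)^\dagger W_\infty K_\infty,\qquad
\Sigma=\frac{\Gamma\Omega\Gamma^\top}{1+2\gamma}.
$$
Let $\bar\theta_t=(\bar x_t,\bar\lambda_t)=t^{-1}\sum_{k=1}^t\theta_k$.

**Theorem 4.2 (Asymptotic mixed normality).** Stably on $\mathcal E$,
$$
t^{1/2-\gamma}\,\Pi(\bar\theta_t-\theta_\infty)\longrightarrow\mathcal N(0,\Sigma).
$$
The projection $\Pi$ can be omitted if (4) holds or if $W_\infty$ is invertible. If $S$ is isotropic, or if $\operatorname{range}\Omega\subseteq\operatorname{range}W_\infty$, then
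$$
\Sigma=W_\infty^\dagger\,\Omega\,W_\infty^\dagger/(1+2\gamma). \tag{8}
$$

*Proof.* See Appendix C.2.

Given the limit point, (8) does not involve the damping, the sketching law or $s$.

**Corollary 4.3.**

(a) The hypotheses of the normality theorem in [YN, Section 4] imply ours, with $\sigma=\gamma=\tilde\gamma=0$ and $\mathbb P(\mathcal E)=1$, and $\Sigma$ is their covariance. This remains true if their moment order is lowered to $r=2$ and their conditions on $r(p_1-p_2)$ and $\mathbb E[\|S\|\|S^\dagger\|]$ are deleted.

(b) In Example 3.5(i), with derivatives taken in $L^2$,
$$
\Omega=\operatorname{Cov}\binom{\Delta^{-1}\Delta^\top\big(\nabla F(x_\infty;\xi)+\nabla C(x_\infty;\xi)^\top\lambda_\infty\big)}{C(x_\infty;\xi)}.
$$
For invertible $W_\infty$, (8) is thus the covariance conjectured for stochastic constraints in [YN, Section 5].

(c) In Example 3.5(i), let $C=c$, and let $\Omega_x$ be the upper-left block of $\Omega$. Let the columns of $Z$ be a basis of $\ker G(x_\infty)$. Stably on the part of $\mathcal E$ where SOSC holds at $\theta_\infty$,
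$$
\sqrt t(\bar x_t-x_\infty)\longrightarrow\mathcal N(0,\mathsf H\Omega_x\mathsf H),\qquad \mathsf H=Z(Z^\top B(\theta_\infty)Z)^{-1}Z^\top .
$$
If $G$ has constant rank near $x_\infty$, this covariance does not depend on $\lambda_\infty$. It then equals the covariance of [YN] for the problem with the redundant constraints deleted.

*Proof.* See Appendix C.3.

For rough samples, a rate slower than $t^{-1/2}$ is unavoidable. Take $d=1$, $m=0$ and $F(x;\xi)=f(x)+\xi(x)$. Here $\xi$ is a centered stationary Gaussian process with spectral density $(1+v^2)^{-H-1/2}$, where $0<H<1$. Its increments over distance $b$ have variance asymptotic to a multiple of $b^{2H}$, so $\gamma=(1-H)p_3$. As $p_3\downarrow1/(6-2H)$, the exponent $1/2-\gamma$ in Theorem 4.2 tends to $1/(3-H)$. A standard two-point argument, in the spirit of Polyak and Tsybakov (1990), shows that no larger exponent holds uniformly in $f$.

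**Proposition 4.4.** In this model, let $\hat x_t$ be any estimator based on $t$ entire sample functions. There is an $f$ with $1/2\le f''\le3/2$ and $|f'''|\le1$ such that
$$
\mathbb P\big(|\hat x_t-\arg\min f|\ge\kappa t^{-1/(3-H)}\big)\ge1/4,
$$
where $\kappa>0$ depends only on $H$.

*Proof.* See Appendix C.4.

## 5 Online Inference via Random Scaling

**Theorem 5.1 (Functional CLT).** Stably on $\mathcal E$, in $D([0,1],\mathbb R^{d+m})$,
$$
t^{-1/2-\gamma}\,\Pi\sum_{k\le ut}(\theta_k-\theta_\infty)\ \Longrightarrow\ \Sigma^{1/2}\,\mathbb B(u^{1+2\gamma}),
$$
where $\mathbb B$ is a standard Brownian motion independent of $\mathcal F_\infty$. The projection $\Pi$ can be omitted if (4) holds or if $W_\infty$ is invertible.

*Proof.* See Appendix D.1.

Let $\varphi:\mathbb R^{d+m}\to\mathbb R$ be $C^2$. We call $\varphi$ *identified* at $\theta_\infty$ if it is constant on $\mathcal K$ near $\theta_\infty$. Define
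$$
\bar\varphi_t=\frac1t\sum_{k\le t}\varphi(\theta_k),\qquad
V_t=\frac1{t^2}\sum_{i\le t}i^2(\bar\varphi_i-\bar\varphi_t)^2,\qquad
T_t=\frac{\sqrt t\,(\bar\varphi_t-\varphi(\theta_\infty))}{\sqrt{V_t}} .
$$
For linear $\varphi$, this is the statistic of [YN]. Self-normalization removes $\Sigma$ and the rate, but leaves the time change. We estimate the latter, as is done with variance profiles in time series (Cavaliere and Taylor, 2007). With $A_t=\sum_{k_0\le k\le t}\|\hat J_k\|^2$, set
$$
\hat\gamma_t=\frac{tA_t}{2\sum_{j\le t}A_j}-1,\qquad\text{truncated to }[0,1/2].
$$
Ratios with zero denominator are set to zero.

**Theorem 5.2 (Random scaling).** Let $\mathcal A\subseteq\mathcal E$ be an event in $\mathcal F_\infty$ of positive probability on which $\nabla\varphi(\theta_\infty)^\top\Sigma\nabla\varphi(\theta_\infty)>0$. Suppose that (4) holds, or that $\varphi$ is identified at $\theta_\infty$ on $\mathcal A$. Then, conditionally on $\mathcal A$, $\hat\gamma_t\to\gamma$ in probability and
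$$
T_t\ \overset d\longrightarrow\ \mathsf T_\gamma=\frac{\mathbb B_1(1)}{\big(\int_0^1(\mathbb B_1(u^{1+2\gamma})-u\mathbb B_1(1))^2\,du\big)^{1/2}},
$$
where $\mathbb B_1$ is a standard scalar Brownian motion. If $\Phi_\gamma$ is the distribution function of $|\mathsf T_\gamma|$, then $\Phi_{\hat\gamma_t}(|T_t|)$ is asymptotically uniform on $(0,1)$.

*Proof.* See Appendix D.2.

The last assertion gives confidence intervals directly.

**Corollary 5.3.** For $\vartheta\in(0,1)$, let $U(\gamma)=\max\{x:\Phi_\gamma(x)\le1-\vartheta\}$. Under the conditions of Theorem 5.2,
$$
\mathbb P\Big(\varphi(\theta_\infty)\in\big[\bar\varphi_t\pm U(\hat\gamma_t)\sqrt{V_t/t}\,\big]\ \Big|\ \mathcal A\Big)\to1-\vartheta .
$$

The function $U$ does not depend on the problem and can be tabulated once. For $\vartheta=0.05$, $U(0)$ is the usual value $6.747$. Both $V_t$ and $\hat\gamma_t$ are computed from a fixed number of running sums. If $\varphi$ is not identified, the interval covers its value at the solution selected by the run.

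## 6 Conclusion

Random-scaling inference for sketched derivative-free SSQP extends to singular KKT matrices, stochastic constraints and discontinuous samples. It suffices to damp the solver and to estimate one exponent for the critical value.

Some limitations remain. As in [YN], the limit theorems are pointwise in the problem and concern convergent runs. The global result assumes bounded iterates. Like other Newton-type methods, the damped iteration can be attracted to KKT points that are not minimizers. We do not treat points where (5) fails, and we do not adapt $b_k$ to the roughness. No numerical study is reported.

## Appendix A. Preliminary Lemmas

Notation in this appendix is local, except that $\omega=1/2+\gamma$.

**Lemma A.1 (Stable martingale functional CLT).** Let $\{\nu_k\}$ be square-integrable martingale differences for $\{\mathcal F_k\}$. Suppose that $k^{-2\gamma}\mathbb E[\nu_k\nu_k^\top\mid\mathcal F_{k-1}]$ converges almost surely to a random matrix $V$, and that
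$$
t^{-2\omega}\sum_{k\le t}\mathbb E\big[\|\nu_k\|^2\mathbf 1\{\|\nu_k\|>\varepsilon t^\omega\}\big]\to0\qquad\text{for all }\varepsilon>0 .
$$
Then $t^{-\omega}\sum_{k\le ut}\nu_k\Rightarrow(V/(2\omega))^{1/2}\mathbb B(u^{2\omega})$ stably, with $\mathbb B$ independent of $\mathcal F_\infty$.

This is standard. The predictable covariation converges to $Vu^{2\omega}/(2\omega)$. Stable convergence of the finite-dimensional laws follows from Hall and Heyde (1980, Corollary 3.1) and the Cramér–Wold device. Tightness follows from Jacod and Shiryaev (2003, Theorem VI.4.13).

The next lemma replaces the maximal inequalities used by Li, Liang and Zhang (2023) and [YN]. It is a pathwise form of the classical summation-by-parts argument for averaging, so the matrix in it need not be adapted. A sequence of processes is *C-tight* if it is tight and all its limit points are continuous.

**Lemma A.2.** Let $A\succeq0$ be a random symmetric matrix, let $\alpha_k=\iota k^{-p}$ with $\iota>0$ and $0<p<1$, and suppose that
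$$
y_{k+1}=y_k-\alpha_k(Ay_k-w_k).
$$
If the processes $u\mapsto t^{-\omega}\sum_{k\le ut}w_k$ are C-tight, then
$$
t^{-\omega}\max_{j\le t}\Big\|A^\dagger A\sum_{k\le j}y_k-A^\dagger\sum_{k\le j}w_k\Big\|\to0\quad\text{in probability}.
$$

*Proof.* Fix a path and an eigenvector of $A$ with eigenvalue $\ell>0$. Take coordinates along it and divide $w_k$ by $\ell$. This gives the scalar recursion $y_{k+1}=(1-a_k)y_k+a_kw_k$, with $a_k=\ell\alpha_k$. The numbers $c_k=1/a_k-1/a_{k-1}$ decrease to zero. For $z_k=y_{k+1}/a_k$ we have
$$
z_k=z_{k-1}+w_k-(1-c_k)y_k=r_kz_{k-1}+w_k,\qquad r_k=1-(1-c_k)a_{k-1}. \tag{A.1}
$$
Given $\varepsilon\in(0,1/2)$, choose $k_1$ so that $c_k\le\varepsilon$ and $a_{k-1}\le1$ for $k>k_1$. For these $k$ we have $0\le r_k\le1-a_k/2$. Let $Y_j$ and $U_j$ be the sums of $y_k$ and $w_k$ over $k_1<k\le j$, and let $\pi_{i,j}=\prod_{l=i+1}^jr_l$. The second form of (A.1) gives
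$$
z_j=\pi_{k_1,j}z_{k_1}+\pi_{k_1,j}U_j+\sum_{i=k_1+1}^j(\pi_{i,j}-\pi_{i-1,j})(U_j-U_{i-1}).
$$
Apart from its first term, this is a convex combination of the increments $U_j-U_i$, $k_1\le i<j$. For $j\le t$, the increments with $j-i>\lceil\varepsilon t\rceil$ have total weight at most $e^{-\varepsilon ta_t/2}$. Hence
$$
\max_{k_1<j\le t}|z_j|\le|z_{k_1}|+\max_{i,j\le t,\ |i-j|\le\lceil\varepsilon t\rceil}|U_j-U_i|+2e^{-\varepsilon ta_t/2}\max_{j\le t}|U_j|.
$$

Summing the first form of (A.1) gives $Y_j-U_j=z_{k_1}-z_j+\sum_{k_1<k\le j}c_ky_k$. By Abel's inequality, the last sum is at most $\varepsilon\max_{i\le j}|Y_i|$ in absolute value. Therefore
$$
\max_{j\le t}|Y_j-U_j|\le2\Big(|z_{k_1}|+\max_{k_1<j\le t}|z_j|+\varepsilon\max_{j\le t}|U_j|\Big).
$$

Now sum over the eigenvectors and divide by $t^\omega$. The initial terms tend to zero almost surely, and $ta_t\to\infty$. What remains is at most $\Upsilon\|A^\dagger\|$ times the sum of two terms: the modulus of continuity at $2\varepsilon$ of the normalized input process, and $\varepsilon+o(1)$ times its supremum. Let $t\to\infty$ and then $\varepsilon\to0$, using C-tightness. ∎

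## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3.7

Let $W^\circ=W(\theta^\circ)$. For $\theta$ near $\theta^\circ$, let $\pi$ be a nearest point of the submanifold and let $v=\theta-\pi$. As $\theta\to\theta^\circ$, we have $R(\theta)=W^\circ v+o(\|v\|)$. The vector $v$ is normal to the submanifold at $\pi$, and tangent spaces vary continuously. So the component of $v$ in $\ker W^\circ$ is $o(\|v\|)$. Hence $\|R(\theta)\|\ge\kappa\|v\|$, which gives (5).

Now assume SOSC. If $W^\circ(u,v)=0$, then $Gu=0$ and $u^\top Bu=-v^\top Gu=0$. Thus $u=0$ and $G^\top v=0$. The affine space $\theta^\circ+\{0\}\times\ker G^\top$ lies in $\mathcal K$ and serves as the submanifold. ∎

### B.2 Proof of Lemma 3.8

Let $M\in\mathcal M$ and $A=M^2+\sigma I$. Let the columns of $U$ be an orthonormal basis of $\operatorname{range}S$. The matrix $A^{1/2}P(M,S)A^{1/2}$ is the orthogonal projector onto $\operatorname{range}(A^{1/2}S)$, so $P=P(M,S)=U(U^\top AU)^{-1}U^\top$. It follows that
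$$
\frac{SS^\dagger}{\|A\|}\preceq P\preceq A^{-1},\qquad PAP=P,\qquad P(M,S)-P(M',S)=P(M,S)(M'^2-M^2)P(M',S). \tag{B.1}
$$
In particular $0\preceq MPM\preceq I$ and $\|MP\|^2\le\|P\|\le1/\kappa_0$. Each inner step in (2) therefore increases the norm of $z$ by at most $\kappa_0^{-1/2}\|\bar R_k\|$.

Take $M=\tilde W_k$. By induction, $z_{k,j}=-M\hat K^{(j)}\bar R_k$, where
$$
\hat K^{(0)}=0,\qquad \hat K^{(j+1)}=\hat K^{(j)}+P(M,S_{k,j})(I-M^2\hat K^{(j)}).
$$
By (B.1), $\hat K_k=\hat K^{(s)}$ is bounded and Lipschitz in $M$ on bounded subsets of $\mathcal M$, uniformly in the sketches. Let $\bar P=\mathbb EP(M,S)\succ0$. Independence of the sketches gives
$$
K(M)=\sum_{j<s}(I-\bar PM^2)^j\bar P=\bar P^{1/2}\sum_{j<s}\big(I-\bar P^{1/2}M^2\bar P^{1/2}\big)^j\,\bar P^{1/2}.
$$
Since $M\bar PM\preceq I$, each summand on the right is positive semidefinite. Thus $K(M)\succeq\bar P\succeq\mathbb E[SS^\dagger]/\|A\|$.

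If $S$ is isotropic, then $K(OMO^\top)=OK(M)O^\top$ for orthogonal $O$. Taking for $O$ the reflections along an orthonormal eigenbasis of $M$ shows that $K(M)$ is diagonal in that basis. ∎

### B.3 Proof of Lemma 3.9

Fix a compact $Q\subset\Theta$. For $k$ beyond a deterministic index $k_Q$ and $\theta_k\in Q$, define
$$
\nu_k=\hat J_k-\mathbb E[\hat J_k\mid\mathcal F_{k-1}],\qquad \tilde\nu_k=\hat B_k-\mathbb E[\hat B_k\mid\mathcal F_{k-1}].
$$
Their conditional second moments are at most $\Upsilon k^{2\gamma}$ and $\Upsilon k^{2\tilde\gamma}$, respectively.

Consider a component $y$ of $(f,c)$. Averaged over $\xi_k$, the corresponding components of $D_k$ and $\tilde D_k$ equal $\Delta_k^\top\nabla y+O(b_k^2)$ and $\Delta_k^\top\nabla^2y\,\tilde\Delta_k+O(b_k+\tilde b_k)$. Both directions satisfy $\mathbb E[\Delta^{-1}\Delta^\top]=I$. So the biases of $\hat J_k$ and $\hat B_k$ are $O(b_k^2)$ and $O(b_k+\tilde b_k)$. If also $\theta_{k-1}\in Q$, we obtain
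$$
e_k=(1-\beta_k)e_{k-1}+\beta_k(\nu_k+u_k),\qquad \tilde e_k=(1-\beta_k)\tilde e_{k-1}+\beta_k(\tilde\nu_k+\tilde u_k), \tag{B.2}
$$
where $u_k,\tilde u_k$ are $\mathcal F_{k-1}$-measurable and
$$
\|u_k\|\le\Upsilon\Big(b_k^2+\frac{\|\theta_k-\theta_{k-1}\|}{\beta_k}\Big),\qquad
\|\tilde u_k\|\le\Upsilon\Big(b_k+\tilde b_k+\frac{\|\theta_k-\theta_{k-1}\|}{\beta_k}\Big). \tag{B.3}
$$
If $\bar c_k=c(x_k)$ is used, these relations hold with the last blocks of $e_k,\nu_k,u_k$ equal to zero.

For $N\ge k_Q$, put $Z_{N-1}=0$ and
$$
Z_k=(1-\beta_k)Z_{k-1}+\beta_k\mathbf 1\{\theta_k\in Q\}(\nu_k,\tilde\nu_k).
$$
By (3), $\sum_k\beta_k^2k^{2\tilde\gamma}<\infty$. Hence $\|Z_k\|^2+\Upsilon\sum_{j>k}\beta_j^2j^{2\tilde\gamma}$ is a nonnegative supermartingale. Moreover $\mathbb E\|Z_k\|^2\to0$, because $\beta_kk^{2\tilde\gamma}\to0$ and $\sum\beta_k=\infty$. The supermartingale convergence theorem and the maximal inequality give
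$$
Z_k\to0\ \text{ a.s.},\qquad \mathbb P\big(\sup\nolimits_k\|Z_k\|>\varepsilon\big)\le\Upsilon\varepsilon^{-2}N^{1+2\tilde\gamma-2p_2}. \tag{B.4}
$$

Suppose $\theta_k\in Q$ for all $k\ge N-1$. Then $(\bar J_k,\bar B_k)-Z_k$ is a moving average of bounded vectors, so $\bar R_k$ is bounded. By Lemma 3.8, $\|\theta_{k+1}-\theta_k\|=O(\alpha_k)=o(\beta_k)$. Thus $(e_k,\tilde e_k)-Z_k$ is a moving average of $(u_k,\tilde u_k)\to0$, and tends to zero. Countably many pairs $(Q,N)$ exhaust $\mathcal B$. ∎

### B.4 A local moment bound

Let $\eta_k=\mathbb E[|\mu_k-\mu_{k-1}|\mid\mathcal G_k]$, with $\mu_{k_0-1}=1$. By dominated convergence for conditional expectations along a filtration (Hunt's lemma), $\eta_k\to0$ almost surely. For a regular point $\theta^\circ$ and $\epsilon>0$, define
$$
\tau_N=\inf\{k\ge N:\ \|\theta_k-\theta^\circ\|>\epsilon\ \text{ or }\ \|e_k\|+\|\tilde e_k\|+\eta_k>\epsilon\},
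$$
which is a stopping time for $\{\mathcal G_k\}$. Let $L_N=\sum_{N\le k<\tau_N}\|\theta_{k+1}-\theta_k\|$.

**Lemma B.1.** For small enough $\epsilon$ there are $N_0,\kappa,\Upsilon$ such that, for $k\ge N\ge N_0$ and on $\{\tau_N>N\}$,
$$
\mathbb E[X_k^2\mathbf 1_{\tau_N>k}\mid\mathcal G_N]\le\Upsilon\Big(X_N^2\prod_{j=N}^{k-1}(1-\kappa\alpha_j)+k^{-2a}\Big),\qquad
\mathbb E[L_N\mid\mathcal G_N]\le\Upsilon(X_N+N^{1-p_1-a}). \tag{B.5}
$$
For each fixed $N\ge N_0$,
$$
\mathbb E[X_k^2\mathbf 1_{\tau_N>k}]=O(k^{-2a}),\qquad \mathbb E[\|\tilde e_k\|^2\mathbf 1_{\tau_N>k}]=O(k^{-2h}). \tag{B.6}
$$

*Proof.* Fix a closed ball $Q\subset\Theta$ around $\theta^\circ$ on which (5) holds and $W\in\mathcal O$. The constants below depend on $Q$, but not on $\epsilon$ once $\epsilon$ is small. Work on $\{\tau_N>k\}$. There $\tilde W_k=\bar W_k$, and
$$
\bar R_k=R(\theta_k)+\Lambda(\lambda_k)e_k,\qquad \|\bar R_k\|\le\Upsilon X_k,\qquad \|\theta_{k+1}-\theta_k\|\le\Upsilon\alpha_kX_k. \tag{B.7}
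$$
In particular, $\theta_{k+1}\in Q$ if $N_0$ is large.

Let $\pi\in Q$ be a point of $\mathcal K$ nearest to $\theta_k$, and let $v=\theta_k-\pi$. Expand the right side of $\rho_{k+1}^2\le\|\theta_{k+1}-\pi\|^2$ and replace $\mu_k$ by $\mu_{k-1}$. Lemma 3.8 gives
$$
\mathbb E[\rho_{k+1}^2\mid\mathcal G_k]\le\rho_k^2-2\mu_{k-1}\alpha_k(\bar W_kv)^\top K(\bar W_k)\bar R_k+\Upsilon\alpha_k(\epsilon+\alpha_k)X_k^2 .
$$
By Taylor's theorem, $\bar W_kv=R(\theta_k)+O(\epsilon\rho_k)$. Using $K\succeq\kappa I$, (B.7) and (5), we get
$$
(\bar W_kv)^\top K(\bar W_k)\bar R_k\ge(\kappa-\Upsilon\epsilon)\rho_k^2-\Upsilon\rho_k\|e_k\|.
$$
Take $\epsilon$ small and $N_0$ large, and apply Young's inequality. For some constants $\Upsilon_1\ge\kappa>0$,
$$
\mathbb E[\rho_{k+1}^2\mid\mathcal G_k]\le(1-2\kappa\alpha_k)\rho_k^2+\Upsilon_1\alpha_k\|e_k\|^2. \tag{B.8}
$$
In (B.2), the noise $\nu_{k+1}$ is centered given $\mathcal F_k\supseteq\mathcal G_k$. By convexity of the square, (B.3), (B.7) and $2p_3>a$, after enlarging $\Upsilon_1$,
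$$
\mathbb E[\|e_{k+1}\|^2\mid\mathcal G_k]\le(1-\beta_{k+1})\|e_k\|^2+\Upsilon_1\beta_{k+1}\Big(\frac{\alpha_k^2}{\beta_k^2}(\rho_k^2+\|e_k\|^2)+k^{-2a}\Big). \tag{B.9}
$$

Put $\psi_k=X_N^2\prod_{j=N}^{k-1}(1-\kappa\alpha_j)+4\Upsilon_1k^{-2a}$. Since $p_1<1$, we have $\psi_{k+1}\ge(1-\kappa\alpha_k)\psi_k$ for large $N_0$. We claim that
$$
\mathbb E[\rho_k^2\mathbf 1_{\tau_N>k}\mid\mathcal G_N]\le(\Upsilon_1/\kappa)\psi_k,\qquad \mathbb E[\|e_k\|^2\mathbf 1_{\tau_N>k}\mid\mathcal G_N]\le\psi_k .
$$
This holds at $k=N$. Suppose it holds at $k$. Then (B.8) bounds the first quantity at $k+1$ by $(\Upsilon_1/\kappa)(1-\kappa\alpha_k)\psi_k$. Since $\alpha_k/\beta_k\to0$, for large $N_0$ (B.9) bounds the second by $(1-\beta_{k+1}/2)\psi_k\le(1-\kappa\alpha_k)\psi_k$. This proves the claim and the first bound in (B.5).

The bound on $L_N$ follows from (B.7), Jensen's inequality, $p_1+a>1$, and
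$$
\sum_{k\ge N}\alpha_k\prod_{j=N}^{k-1}(1-\kappa\alpha_j/2)\le2/\kappa .
$$
The first bound in (B.6) follows because $X_N\le2\epsilon$ and the product decays faster than any power of $k$. Finally, the argument for (B.9) also gives
$$
\mathbb E[\|\tilde e_{k+1}\|^2\mid\mathcal G_k]\le(1-\beta_{k+1})\|\tilde e_k\|^2+\Upsilon\beta_{k+1}(X_k^2+k^{-2h}).
$$
Since $h\le a$ and $1/k=o(\beta_k)$, induction yields the second bound in (B.6). ∎

By Lindelöf's theorem, the regular points are covered by countably many open balls with regular centers $\theta^\circ$ and radii $\epsilon/2$, where $\epsilon=\epsilon(\theta^\circ)$ is as in Lemma B.1. We fix such a cover.

### B.5 Proof of Theorem 3.10

(a) Fix a ball of the cover. Let $N_j$ be the first $k\ge j$ such that $\theta_k$ is in the ball and $X_k\le1/j$. Apply (B.5) on each event $\{N_j=N\}\in\mathcal G_N$. Markov's inequality gives
$$
\mathbb P(N_j<\infty,\ L_{N_j}>\epsilon/2)\to0\qquad(j\to\infty).
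$$
Consider the event that $\mathcal B$ occurs and the ball contains a cluster point lying in $\mathcal K$. On this event every $N_j$ is finite, by Lemma 3.9. By Fatou's lemma, $L_{N_j}\le\epsilon/2$ for infinitely many $j$, almost surely on the event.

For such a $j$, the first condition in the definition of $\tau_{N_j}$ cannot trigger the stop. If $j$ is large, neither can the second, by Lemma 3.9. So $\tau_{N_j}=\infty$ and the path has finite length. It therefore converges to the cluster point.

(b) Let $\Psi=\|R\|^2/2$, whose gradient $WR$ is locally Lipschitz. Fix a compact $Q\subset\Theta$ and $\varepsilon>0$. Let $\tau$ be the first $k\ge N$ at which one of the conditions
$$
\theta_k\in Q,\qquad \|\nabla\Psi(\theta_k)\|\ge\varepsilon,\qquad \|e_k\|+\|\tilde e_k\|+\eta_k\le\varepsilon'
$$
fails. Isotropy gives $WK(W)R=K(W)\nabla\Psi$. So for small $\varepsilon'$ and large $N$, on $\{\tau>k\}$,
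$$
\mathbb E[\Psi(\theta_{k+1})\mid\mathcal G_k]\le\Psi(\theta_k)-\kappa\varepsilon^2\alpha_k+\Upsilon\alpha_k(\varepsilon'+\alpha_k)\le\Psi(\theta_k)-\kappa\varepsilon^2\alpha_k/2 .
$$
Since $\Psi\ge0$, we get $\sum_k\alpha_k\mathbb P(\tau>k)<\infty$, and hence $\tau<\infty$ almost surely. Taking countably many $(Q,\varepsilon,N)$ and using Lemma 3.9 proves the first assertion. So some cluster point is a zero of $WR$, and (a) gives the second assertion.

(c) Use Lemma B.1 with $N=k_0$, and note that $\eta_k=0$. For $k\le\tau_N$, (B.3) and (B.7) show that $u_k$ and $\tilde u_k$ tend to zero uniformly as $N\to\infty$. By (B.2) and (B.4),
$$
\sup_{N\le k\le\tau_N}\|(e_k,\tilde e_k)\|\to0\quad\text{in probability}
$$
in the stated limit. So $X_N\to0$ in probability, and then $L_N\to0$ in probability by (B.5). Hence $\mathbb P(\tau_N=\infty)\to1$.

On $\{\tau_N=\infty\}$ the path has finite length, and $\liminf_k\rho_k=0$ by (B.6) and Fatou's lemma. Its limit is a point of $\mathcal K$ in the interior of the ball $Q$ from the proof of Lemma B.1, and is therefore regular. ∎

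## Appendix C. Proofs of Section 4

On $\mathcal E$, quantities such as $e_k$ and $\nu_k$ are defined for all large $k$. We set undefined early terms to zero, which affects no limit.

### C.1 Proof of Lemma 4.1

By Lemma 3.9, almost every path in $\mathcal E$ has $\tau_N=\infty$ for some ball of the cover and some $N$. On each of these countably many events, (6) follows from (B.6), the Cauchy–Schwarz inequality and Tonelli's theorem. In particular $\sum_k\alpha_kX_k<\infty$, since $1-p_1<a$.

The rest of the proof is pathwise. We have $W_\infty\delta_k=R(\theta_k)+O(\|\delta_k\|^2)$, $\|R(\theta_k)\|=O(\rho_k)$ and $\delta_k\to0$. Therefore
$$
\|\delta_k\|=O(\rho_k+\Xi_k),\qquad\text{where}\quad \Xi_k=\sup_{j\ge k}\|(I-\Pi)\delta_j\|. \tag{C.1}
$$
Because $(I-\Pi)W_\infty=0$, Lemma 3.8 gives, for large $j$,
$$
(I-\Pi)(\theta_{j+1}-\theta_j)=-\mu_j\alpha_j(I-\Pi)(\bar W_j-W_\infty)\hat K_j\bar R_j .
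$$
By (C.1), $\|\bar W_j-W_\infty\|\le\Upsilon(X_j+\|\tilde e_j\|+\Xi_k)$ for $j\ge k$. Summing the increments yields
$$
\Xi_k\le\Upsilon\sum_{j\ge k}\alpha_jX_j(X_j+\|\tilde e_j\|)+\Upsilon\,\Xi_k\sum_{j\ge k}\alpha_jX_j .
$$
For large $k$, the last term is at most $\Xi_k/2$. For $1-p_1<q<a+h$, the first sum is $O(k^{1-p_1-q})$ by (6). This proves the first bound in (7) for these $q$, and hence for smaller $q$.

Taking $q=1-\omega$ gives $\Xi_k=O(k^{\omega-p_1})$. This is $O(k^{-a})$ because $p_2<2p_1-1$. The second bound in (7) now follows from (C.1). ∎

### C.2 Proof of Theorem 4.2

We may assume $\mathbb P(\mathcal E)>0$.

*Step 1: the noise.* For compact $Q\subset\Theta$, let $\mathcal E_Q=\mathcal E\cap\{\theta_\infty\in\operatorname{int}Q\}$ and
$$
\chi_k=\mathbf 1\{k\ge k_Q,\ \theta_k\in Q,\ \mathbb P(\mathcal E_Q\mid\mathcal F_{k-1})>1/2\}.
$$
These indicators are predictable. By Lévy's zero–one law, $\chi_k=\mathbf 1_{\mathcal E_Q}$ for all large $k$, almost surely.

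By Assumption 3.2(a), the martingale differences $\chi_k\nu_k$ satisfy the covariance condition of Lemma A.1 with $V=\mathbf 1_{\mathcal E_Q}\Omega_J(x_\infty)$. The conditional mean of $\chi_k\hat J_k$ is bounded, so Assumption 3.2(b) bounds the Lindeberg sum by $t^{-2\omega}\sum_{k\le t}o(k^{2\gamma})\to0$. Letting $Q$ increase to $\Theta$, we obtain
$$
t^{-\omega}\sum_{k\le ut}\nu_k\ \Longrightarrow\ \Big(\frac{\Omega_J(x_\infty)}{2\omega}\Big)^{1/2}\mathbb B(u^{2\omega})\qquad\text{stably on }\mathcal E. \tag{C.2}
$$

*Step 2: the remainders.* Call a sequence $v_k$ *negligible* if $\sum_kk^{-\omega}\|v_k\|<\infty$ almost surely on $\mathcal E$. Kronecker's lemma then gives $\sum_{k\le t}\|v_k\|=o(t^\omega)$. By (3), (6) and Assumption 3.4, the sequences
$$
X_k(X_k+\|\tilde e_k\|),\qquad k^{-2a},\qquad b_k^2,\qquad k^{-p}X_k\quad\text{with }p>(1-p_2)/2
$$
are negligible. The last case includes $p=a$, $p=p_5$ and $p=p_1-p_2$. Combining this with (7), (B.3) and (B.7), we see that
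$$
u_k,\qquad \|\delta_k\|^2,\qquad \|\delta_k\|X_k,\qquad \|\bar W_k-W_\infty\|X_k,\qquad |\mu_k-\mu_\infty|X_k \tag{C.3}
$$
are negligible as well.

Let $\zeta_k=\tilde W_k(\hat K_k-K(\tilde W_k))\bar R_k$ be the sketching noise. The variables $\zeta_k\mathbf 1_{\tau_N>k}$ are $\mathcal G_{k+1}$-measurable and centered given $\mathcal G_k$. By (B.6) and (B.7), their second moments are $O(k^{-2a})$. So $\sum_kk^{-\omega}\zeta_k\mathbf 1_{\tau_N>k}$ converges almost surely. By Kronecker's lemma and the countable cover,
$$
\sum_{k\le t}\zeta_k=o(t^\omega)\qquad\text{almost surely on }\mathcal E. \tag{C.4}
$$

*Step 3: linearization.* Work under $\mathbb P(\cdot\mid\mathcal E)$. Apply Lemma A.2 to (B.2), with $A=I$, $y_k=e_{k-1}$ and stepsizes $\beta_k$. The input is C-tight by (C.2) and (C.3). The shift of index is harmless because $\max_{k\le t+1}\|\nu_k\|=o_p(t^\omega)$. We get
$$
\max_{j\le t}\Big\|\sum_{k\le j}(e_k-\nu_k)\Big\|=o_p(t^\omega). \tag{C.5}
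$$

For large $k$, we have $\delta_{k+1}=\delta_k-\mu_k\alpha_k(\bar W_kK(\bar W_k)\bar R_k+\zeta_k)$ and
$$
\bar R_k=W_\infty\delta_k+\Lambda_\infty e_k+O(\|\delta_k\|^2+\|\delta_k\|X_k).
$$
Since $K$ is Lipschitz and $\|\bar R_k\|+\|\zeta_k\|=O(X_k)$, (C.3) gives
$$
\delta_{k+1}=\delta_k-\mu_\infty\alpha_k\big(W_\infty K_\infty W_\infty\delta_k+W_\infty K_\infty\Lambda_\infty e_k+\zeta_k+v_k\big)
$$
with $v_k$ negligible. Apply Lemma A.2 again, now with $A=\mu_\infty W_\infty K_\infty W_\infty$. Because $K_\infty\succ0$, we have $A^\dagger A=\Pi$. Using (C.2), (C.4) and (C.5), we conclude that
$$
\max_{j\le t}\Big\|\Pi\sum_{k\le j}\delta_k+\Gamma\Lambda_\infty\sum_{k\le j}\nu_k\Big\|=o_p(t^\omega). \tag{C.6}
$$

Condition (4) is equivalent to $a+h>2-p_1-\omega$. Choosing $q$ between these two numbers in (7) shows that $(I-\Pi)\delta_k$ is negligible. So under (4), (C.6) also holds without $\Pi$.

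*Step 4: the limit.* Stable convergence is preserved under multiplication by the $\mathcal F_\infty$-measurable matrix $\Gamma\Lambda_\infty$. The limit law thus follows from (C.2) and (C.6) at $u=1$.

If $K_\infty$ commutes with $W_\infty$, then $\Gamma=W_\infty^\dagger$. In general $\Gamma W_\infty=\Pi$, so $\Gamma$ and $W_\infty^\dagger$ agree on $\operatorname{range}W_\infty$. This proves (8) in both cases. ∎

### C.3 Proof of Corollary 4.3

(b) The $L^2$ limit of $\Lambda(\lambda)\hat J_k(x)$ is the vector displayed in the statement. At a KKT point it has mean zero given $\Delta$. Conditioning on $\Delta$ therefore turns its covariance into the matrix $\bar\Omega^\star_{\rm ec}$ of [YN].

(a) Let $\mathcal X$ be a small ball around their limit $x^\star$. Their smoothness and direction conditions give Assumption 3.1. Their square-integrable bound on $\nabla^2F$ and the second moment of $\nabla F$ give Example 3.5(i) and $\sup_k\mathbb E\|\tilde D_k\|^2<\infty$. Hence $\gamma=\tilde\gamma=0$.

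Their coverage condition implies $\mathbb E[SS^\dagger]\succ0$. Otherwise some $v\ne0$ would satisfy $S^\top v=0$ almost surely, and their expected projector would annihilate $\tilde W_k^{-1}v$. Their safeguards bound $\tilde G_k$ and $\tilde W_k^{-1}$. These safeguards are inactive on the open set $\mathcal O$ where the required bounds hold strictly, and $\mathcal O$ contains $W^\star$. Their stepsize rule gives Assumption 3.3(c) with $p_5=p_1(p-1)>(1-p_2)/2$.

Finally, they assume $1/2<p_2<2p_1-1<1$, $p_3>1/4$ and $p_4>p_3/2+(1-p_2)/4$. Since $1/4>(1-p_2)/2$, each of $p_2/2$, $p_3$ and $p_4$ exceeds $(1-p_2)/2$, so Assumption 3.4 holds. Their limit is regular by Lemma 3.7, and the covariance is given by (b) with $C=c$.

(c) By Lemma 3.7, $\ker W_\infty=\{0\}\times\ker G^\top$. Thus $\Pi$ preserves the primal block, and $\Omega=\operatorname{diag}(\Omega_x,0)$ has its range in that of $W_\infty$. Every solution of $W_\infty(u,v)=(g,0)$ has $u=\mathsf Hg$. So (8) gives the stated covariance.

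Under constant rank, a maximal independent subset of the constraints defines the same feasible manifold near $x_\infty$. For a feasible $C^2$ curve $x(\cdot)$ with $x(0)=x_\infty$, and any multiplier $\lambda$,
$$
(f\circ x)''(0)=x'(0)^\top B(x_\infty,\lambda)\,x'(0).
$$
Hence $Z^\top BZ$ is the same for all multipliers and for both descriptions of the feasible set. ∎

### C.4 Proof of Proposition 4.4

Choose a smooth compactly supported $\psi$ with $\psi'(0)\ne0$ and $|\psi''|,|\psi'''|\le1/2$. For $0<b\le1$, let $f_0(x)=x^2/2$ and $f_1(x)=f_0(x)+b^3\psi(x/b)$. Both functions are admissible, and their minimizers are at least $\frac23b^2|\psi'(0)|$ apart.

Up to a constant factor, the squared Cameron–Martin norm of $f_1-f_0$ is
$$
\int b^8|\hat\psi(bv)|^2(1+v^2)^{H+1/2}\,dv\le\Upsilon b^{6-2H},
$$
where $\hat\psi$ is the Fourier transform of $\psi$. So the Kullback–Leibler divergence between the laws of $t$ sample functions is at most $\Upsilon tb^{6-2H}$. This is at most $1/2$ when $b$ is a small multiple of $t^{-1/(6-2H)}$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Under one of the two laws, $\hat x_t$ therefore misses the minimizer by at least half the separation with probability at least $1/4$. ∎

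## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 5.1

Multiply the process in (C.2) by $-\Gamma\Lambda_\infty$. Given $\mathcal F_\infty$, the stable limit has the law of $\Sigma^{1/2}\mathbb B(u^{2\omega})$. The approximation (C.6), and its version without $\Pi$ under (4), are uniform in $u$. The theorem follows. ∎

### D.2 Proof of Theorem 5.2

*The limit variable.* Write $\mathbb B_1(v)=\zeta\sin(\pi v)+\mathbb B'(v)$, where $\zeta$ is a nondegenerate Gaussian variable independent of the process $\mathbb B'$. Given $\mathbb B'$, the numerator of $\mathsf T_\gamma$ is fixed and almost surely nonzero. The squared denominator is a quadratic polynomial in $\zeta$ with positive leading coefficient. Hence the denominator is positive almost surely, and $\Phi_\gamma$ is continuous. Also $\mathsf T_{\gamma'}\to\mathsf T_\gamma$ almost surely as $\gamma'\to\gamma$. Pólya's theorem then gives
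$$
\sup_x|\Phi_{\gamma'}(x)-\Phi_\gamma(x)|\to0\qquad(\gamma'\to\gamma). \tag{D.1}
$$

*The statistic.* Let $w=\nabla\varphi(\theta_\infty)$. By (C.3), the sequence $\varphi(\theta_k)-\varphi(\theta_\infty)-w^\top\delta_k$ is negligible.

Suppose that $\varphi$ is identified, and let $v\in\ker W_\infty$. Then $R(\theta_\infty+\varepsilon v)=O(\varepsilon^2)$. By (5), the point $\theta_\infty+\varepsilon v$ is within $O(\varepsilon^2)$ of $\mathcal K$, so $\varphi(\theta_\infty+\varepsilon v)-\varphi(\theta_\infty)=O(\varepsilon^2)$. Hence $w^\top v=0$, and so $w=\Pi w$.

Under either hypothesis, Theorem 5.1 therefore gives, conditionally on $\mathcal A$,
$$
M_t(u):=t^{-\omega}\sum_{k\le ut}\big(\varphi(\theta_k)-\varphi(\theta_\infty)\big)\ \Longrightarrow\ (w^\top\Sigma w)^{1/2}\,\mathbb B_1(u^{2\omega}).
$$
By the definitions of $T_t$ and $V_t$,
$$
T_t=M_t(1)\Big/\Big(\frac1t\sum_{i\le t}\big(M_t(i/t)-(i/t)M_t(1)\big)^2\Big)^{1/2}.
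$$
The Riemann sum differs from $\int_0^1(M_t(u)-uM_t(1))^2du$ by $O(t^{-1}\sup_uM_t(u)^2)$. The positive factor $w^\top\Sigma w$ cancels, and the continuous mapping theorem gives $T_t\to\mathsf T_\gamma$ in distribution.

*The exponent.* Take $\chi_k$ from Appendix C.2. The variables $k^{-2\gamma}\mathbb E[\chi_k\|\hat J_k\|^2\mid\mathcal F_{k-1}]$ are uniformly bounded. On $\mathcal E_Q$ they converge to
$$
\ell=\operatorname{tr}\Omega_J(x_\infty)+\mathbf 1\{\gamma=0\}\|J(x_\infty)\|^2,
$$
which is positive on $\mathcal A$ because $\Sigma\ne0$ there.

Split $t^{-2\omega}\sum_{k\le t}\chi_k\|\hat J_k\|^2$ according to whether $\|\hat J_k\|>\varepsilon t^\omega$. The large terms and their compensator tend to zero in $L^1$, by Assumption 3.2(b). The compensated sum of the remaining terms has variance at most
$$
\varepsilon^2t^{-2\omega}\sum_{k\le t}\mathbb E[\chi_k\|\hat J_k\|^2]\le\Upsilon\varepsilon^2 .
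$$
Let $\varepsilon\to0$ and let $Q$ increase to $\Theta$. We obtain $t^{-2\omega}A_t\to\ell/(2\omega)$ in probability on $\mathcal A$.

Consequently $A_{\lceil ut\rceil}/A_t\to u^{2\omega}$ in probability for each $u\in(0,1]$. These ratios lie in $[0,1]$, so bounded convergence yields
$$
\frac{\sum_{j\le t}A_j}{tA_t}\to\int_0^1u^{2\omega}du=\frac1{2+2\gamma}\qquad\text{in probability on }\mathcal A.
$$
Since $0\le\gamma<1/2$ by (3), it follows that $\hat\gamma_t\to\gamma$. By (D.1), $\Phi_{\hat\gamma_t}(|T_t|)$ converges in distribution to $\Phi_\gamma(|\mathsf T_\gamma|)$, which is uniform on $(0,1)$. ∎
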